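# Estimation of Threshold Probabilities by Data Fusion with Heavy-Tailed Variable Tilts

Claude

*Autonomous unpublished manuscript*

## Abstract

The range of validity of the central limit theorem for the multi-sample density ratio model with variable tilts is determined. The model is assumed correct and identifiable, with fixed tilts, a fixed number of samples and fixed sample fractions. The theorem, previously stated under second moments of the tilts, holds with its usual covariances if and only if the information matrix is finite and a weak tail condition is met. Under finite information alone, the parameter error is asymptotically the projection of its usual linear term on an explicit random convex set, and a Pareto example has a biased, non-Gaussian limit. A trimmed estimator of the reference distribution is then shown to have a Gaussian limit and asymptotically valid confidence intervals with no integrability assumption on the tilts.

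## 1 Introduction

Decisions about an environmental hazard such as residential radon depend on the probability that a concentration exceeds a threshold. Measurements of this kind are strongly skewed, and a single county supplies few large values. Zhang, Pyne and Kedem [15] therefore fused the data of a county with those of its neighbors through a *density ratio model* (DRM) with *variable tilts*, chosen from the functions $x,\log x,\log^2x$.

Their confidence intervals rest on a Gaussian limit theorem for the estimated parameters and the estimated reference distribution. It assumes that every tilt has a finite second moment in every population. The limit theorems for a common tilt in [4], [14], [16] assume exponential moments. Such conditions restrict the reference distribution, which the DRM is meant to leave unspecified. The tilt $x$ has no exponential moment under a lognormal law, and no second moment under a Pareto law of index at most 2.

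In this paper we find out what the theorem requires. As in [15], the model is correct and identifiable, and the tilts, the number of samples and the sample fractions are fixed.

First, we replace the moment assumption by a necessary and sufficient pair of conditions (Theorem 1). For the radon tilts, these hold whatever the tails of the reference distribution, except when certain coefficients coincide. Second, assuming only finite information, we describe the estimator whether or not the usual limit holds (Theorem 2). Extreme observations then act as constraints on the parameter, although they carry almost no information. Third, we give a trimmed estimator whose Gaussian limit, confidence intervals and chi-square tests need no integrability of the tilts (Theorem 3). It agrees to first order with the original estimator whenever the two conditions hold.

## 2 Methodology

### 2.1 Density Ratio Model

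We observe $m+1\ge2$ independent random samples, the $k$th of size $n_k$ from a distribution $G_k$ on the real line. The reference distribution is $G=G_0$, and

$$
\frac{dG_k}{dG}(x)=w_k(x)=\exp\{\alpha_k+\beta_k^Th_k(x)\},\qquad k=1,\dots,m. \tag{1}
$$

The tilts $h_k:\mathbb R\to\mathbb R^{r_k}$, $r_k\ge1$, are arbitrary measurable functions. Besides (1), two assumptions are in force throughout.

* The components of each $q_k=(1,h_k^T)^T$ are linearly independent modulo $G$-null sets.
* The fractions $\lambda_k=n_k/n>0$ are fixed, and $n=\sum_kn_k\to\infty$ through the multiples of a fixed integer.

Let $\theta\in\mathbb R^d$ collect the $m$ intercepts $\alpha_k$ and the $r=\sum_kr_k$ slopes, and let $\theta_0$ be its true value. Define $z_k(x)\in\mathbb R^d$ by $\theta^Tz_k(x)=\alpha_k+\beta_k^Th_k(x)$, with $z_0=0$ and $w_0=1$. Put

$$
F=\sum_{k=0}^m\lambda_kG_k,\qquad 
\pi_k(x;\theta)=\frac{\lambda_ke^{\theta^Tz_k(x)}}{\sum_l\lambda_le^{\theta^Tz_l(x)}},\qquad 
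\pi_k=\pi_k(\cdot\,;\theta_0),\qquad \bar z=\sum_k\pi_kz_k .
$$

Then $\lambda_k\,dG_k=\pi_k\,dF$. We write $P$ for the law of a pair $(X,Y)$ with $X\sim F$ and $P(Y=k\mid X)=\pi_k(X)$. We also write $s(x,y)=z_y(x)-\bar z(x)$ and $I_t(x)=1\{x\le t\}$.

### 2.2 Estimation and Asymptotic Result

The proofs of the three theorems are given in the Appendix.

Let $t_1,\dots,t_n$ be the fused sample, and let $y_i$ be the index of the sample containing $t_i$. The maximum empirical likelihood estimators, derived in [15], are

$$
\tilde\theta=\arg\max_\theta l(\theta),\qquad l(\theta)=\sum_{i=1}^n\log\pi_{y_i}(t_i;\theta),\qquad
\tilde G_k(t)=\frac1{n_k}\sum_{i=1}^n\pi_k(t_i;\tilde\theta)I_t(t_i),
$$

and $\tilde G=\tilde G_0$. The maximizer exists and is unique with probability tending to one (Section A.1). The information matrix is

$$
S=\int V\,dF,\qquad V=\sum_{0\le k<l\le m}\pi_k\pi_l(z_k-z_l)(z_k-z_l)^T . \tag{2}
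$$

Set $v_k=\pi_k(1-\pi_k)$ and $\zeta=\max_{k\ge1}|q_k|/\log(1/v_k)$. Our conditions on the information and on the tail are

$$
\int v_k|q_k|^2\,dF<\infty,\qquad k=1,\dots,m, \tag{I}
$$

$$
b(u):=u^2F(\zeta>u)\to0\quad\text{as }u\to\infty. \tag{T}
$$

Since $\operatorname{tr}V=\sum_{k\ge1}v_k|q_k|^2$, condition (I) says exactly that $S$ is finite. In that case $S$ is positive definite, by the linear independence of the tilts. Since $\log(1/v_k)>1$, the assumption $\int|h_k|^2dF<\infty$ of [15] implies both conditions.

For $k\ge1$ let $e_k$ be the coordinate vector of $\alpha_k$, and let $e_0=-\sum_{k\ge1}e_k$. Under (I), define

$$
\Sigma=S^{-1}-\sum_{k=0}^m\frac{e_ke_k^T}{\lambda_k},\qquad
D_k(t)=\int(z_k-\bar z)I_t\,dG_k,\qquad
\phi_{k,t}=\frac{\pi_kI_t}{\lambda_k}+D_k(t)^TS^{-1}s .
$$

Let $(W_0,\dots,W_m)$ be the centered Gaussian process with

$$
\operatorname{Cov}(W_k(t),W_l(t'))=\sum_j\lambda_j\operatorname{Cov}_{G_j}\big(\phi_{k,t}(X,j),\phi_{l,t'}(X,j)\big).
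$$

By Lemma 3 below, $W_0$ has covariance

$$
\sigma(t,t')=\frac1{\lambda_0}\Big\{\int\pi_0I_{t\wedge t'}\,dG-G(t)G(t')\Big\}+D_0(t)^TS^{-1}D_0(t'). \tag{3}
$$

The matrix $\Sigma$ and the function $\sigma(t)=\sigma(t,t)$ are those of [15]. Their plug-in estimates replace $\theta_0$ by $\tilde\theta$, $G$ by $\tilde G$, and $F$ by the empirical distribution of the fused sample.

**Theorem 1.**

(i) *If (I) fails, then $\sqrt n(\tilde\theta-\theta_0)$ has no limit law whose slope marginal has full support. In particular, it has no normal limit with nonsingular slope covariance.*

(ii) *If (I) holds, the following are equivalent:*

* (a) *condition (T);*
* (b) $\sqrt n(\tilde\theta-\theta_0)\xrightarrow{d}N(0,\Sigma)$;
* (c) $\big(\sqrt n(\tilde G_k-G_k)\big)_{k=0}^m$ *converges weakly to $(W_k)_{k=0}^m$ in $\ell^\infty(\mathbb R)^{m+1}$.*

(iii) *Under (I) and (T), the plug-in estimates of $S$ and $\sigma(t)$ are consistent, the latter uniformly in $t$.*

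The next theorem explains the role of (T). Assume (I), put $\pi_{il}=\pi_l(t_i)$ and $\xi_{il}=z_l(t_i)-z_{y_i}(t_i)$, and define

$$
U_n=\frac{S^{-1}}{\sqrt n}\sum_{i}s(t_i,y_i),\qquad
R_n(\tau)=\sum_{(i,l):\,|\xi_{il}|>\sqrt n}\pi_{il}\,e^{\tau^T\xi_{il}/\sqrt n},\qquad
K_n=\{\tau:R_n(\tau)\le1\}.
$$

The set $K_n$ is closed and convex. Let $p_n$ be its nearest point to $U_n$ in the norm $\|\tau\|=(\tau^TS\tau)^{1/2}$.

**Theorem 2.** *Assume (I). Then $U_n\xrightarrow{d}N(0,\Sigma)$, the set $K_n$ contains $0$ with probability tending to one, and*

$$
\sqrt n(\tilde\theta-\theta_0)=p_n+o_P(1)=O_P(1). \tag{4}
$$

*Moreover, uniformly in $t$ and $k$,*

$$
\sqrt n\{\tilde G_k(t)-G_k(t)\}=\frac1{\sqrt n}\sum_i\{\phi_{k,t}(t_i,y_i)-G_k(t)\}+D_k(t)^T(p_n-U_n)+o_P(1). \tag{5}
$$

### 2.3 Tilt Choice

Suppose that $G$ is concentrated on $(0,\infty)$ and that each $h_k$ is a subvector of $(x,\log x,\log^2x)^T$. Write

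$$
\log w_l=\alpha_l+\beta_{l1}x+\beta_{l2}\log x+\beta_{l3}\log^2x,\qquad l=0,\dots,m,
$$

with zero coefficients for omitted terms and for $l=0$.

**Corollary.** *Suppose that $\beta_{kj}\ne\beta_{lj}$ for every $l\ne k$ whenever the $j$th function is included in $h_k$. Then (I) and (T) hold, with no moment condition on $G$.*

*Proof.* We have $x\gg\log^2x\gg\log x$ at infinity and $\log^2x\gg|\log x|\gg1$ at zero. Every component of $h_k$ appears in $\log(w_k/w_l)$ with a nonzero coefficient. Hence $|q_k|\le c\{1+|\log(w_k/w_l)|\}$ for all $l\ne k$ and some constant $c$.

If $l$ maximizes $w_l(x)$ among $l\ne k$, then $\pi_k\le cw_k/w_l$ and $1-\pi_k\le cw_l/w_k$. Thus $v_k\le c\exp\{-|\log(w_k/w_l)|\}$. It follows that $\zeta$ and $v_k|q_k|^2$ are bounded. ∎

The excluded slope vectors lie in finitely many hyperplanes. They include the case of a redundant tilt component, and Section 3 shows that the usual limit can fail there.

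### 2.4 Refined Estimator and Test of Significance

Choose constants $M_n\to\infty$ with $M_n/\sqrt n\to0$, and let $A=A_n=\{x:\max_k|h_k(x)|\le M_n\}$. Let $\check\theta$ maximize

$$
l_A(\theta)=\sum_{t_i\in A}\log\pi_{y_i}(t_i;\theta),
$$

and put

$$
\check G(t)=\frac1{n_0}\sum_{t_i\in A}\pi_0(t_i;\check\theta)I_t(t_i)+\frac1{n_0}\sum_{t_i\notin A}1\{y_i=0\}I_t(t_i).
$$

Thus the samples are fused inside $A$, and reference observations outside $A$ keep their empirical mass. The likelihood equations for the intercepts show that $\check G$ is a distribution function.

Define $S_A=\int_AV\,dF$, $D_A(t)=\int_A(z_0-\bar z)I_t\,dG$, and

$$
\sigma_A(t)=\frac1{\lambda_0}\Big\{G(t)-G^2(t)-\int_A(1-\pi_0)I_t\,dG\Big\}+D_A(t)^TS_A^{-1}D_A(t).
$$

Let $\check S$ and $\check\sigma(t)$ be the plug-in estimates of $S_A$ and $\sigma_A(t)$ based on $\check\theta$ and $\check G$. Finally, let $g_t=\lambda_0^{-1}(1\{Y=0\}-\pi_0)I_t$, and let $\Pi$ be the orthogonal projection in $L^2(P)$ on

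$$
\mathcal T=\{a^Ts:\ a\in\mathbb R^d,\ P(a^Ts)^2<\infty\}.
$$

**Theorem 3.** *The following hold without any integrability assumption on the tilts.*

(i) *$\sqrt n(\check G-G)$ converges weakly in $\ell^\infty(\mathbb R)$ to a centered Gaussian process with covariance*

$$
\lambda_0^{-1}\{G(t\wedge t')-G(t)G(t')\}-P\{(g_t-\Pi g_t)(g_{t'}-\Pi g_{t'})\}. \tag{6}
$$

*Under (I) this equals (3), and $\sqrt n(\check\theta-\theta_0)\xrightarrow{d}N(0,\Sigma)$. Under (I) and (T), $\sqrt n\sup_t|\check G(t)-\tilde G(t)|\to0$ in probability.*

(ii) *If $0<G(t)<1$, then*

$$
\sqrt n\{\check G(t)-G(t)\}\big/\sqrt{\check\sigma(t)}\xrightarrow{d}N(0,1).
$$

*If $B$ is a $\nu\times d$ matrix of rank $\nu$ whose intercept columns vanish, then*

$$
n(\check\theta-\theta_0)^TB^T(B\check S^{-1}B^T)^{-1}B(\check\theta-\theta_0)\xrightarrow{d}\chi^2_\nu .
$$

(iii) *Fix $m$, the $r_k$, the $\lambda_k$ and $\varepsilon>0$. The convergences in (ii) are uniform over all tilts, parameters and reference distributions for which the smallest eigenvalue of $S_{A_n}$ is at least $\varepsilon$, and over all $t$ with $\varepsilon\le G(t)\le1-\varepsilon$.*

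Consequently $1-\check G(T)\pm1.96\{\check\sigma(T)/n\}^{1/2}$ is an asymptotic 95% interval for a threshold probability $1-G(T)\in(0,1)$. The first term of (6) is the covariance for the empirical distribution of the reference sample, so the limiting variance of $\check G$ never exceeds the empirical one.

## 3 Pareto Example

Let $m=1$, and for $x\ge1$ let

$$
1-G(x)=x^{-a},\qquad 1-G_1(x)=x^{-a'},\qquad a>0,\quad a'>\max(a,2).
$$

With the refined tilt $\log x$, the Corollary gives the usual limits for every $a$. Suppose instead that the global tilt $(x,\log x,\log^2x)^T$ is fitted. The model is still correct, with slopes $(0,a-a',0)$.

Here $v_1\asymp x^{a-a'}$, $|q_1|\asymp x$ and $dF\asymp x^{-a-1}dx$, so (I) holds. Also $\zeta\asymp x/(1+\log x)$, so $b(u)\asymp u^{2-a}(\log u)^{-a}$ for large $u$. Hence (T) holds exactly when $a\ge2$, whereas the assumption of [15] requires $a>2$.

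We now find the limit for $a<2$. Let $e_*$ be the coordinate vector of the coefficient of $x$, and fix $\rho\in(1/2,1/a)$. With probability tending to one, three things happen: all observations are at most $n^{2/a}$, the largest reference observation exceeds $n^\rho$, and only reference observations enter $R_n$. The last holds because $G_1$ has a second moment.

Fix $C,\varepsilon>0$ and let $|\tau|\le C$. If $e_*^T\tau\le0$, every exponent in $R_n(\tau)$ is at most $O(n^{-1/2}\log^2n)$. Since $R_n(0)=o_P(1)$ (Section A.2), we get $\tau\in K_n$. If $e_*^T\tau\ge\varepsilon$, the largest reference observation alone contributes at least $\exp\{\varepsilon n^{\rho-1/2}-O(\log n)\}$, so $\tau\notin K_n$.

Let $p_n'$ be the projection of $U_n$ on the half-space $\{e_*^T\tau\le0\}$. The preceding paragraph shows that $p_n'\in K_n$ with probability tending to one, and that $p_n$ is within $o_P(1)$ of the half-space. Therefore

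$$
\|p_n'-p_n\|^2\le\|p_n'-U_n\|^2-\|p_n-U_n\|^2=o_P(1).
$$

With $\omega^2=e_*^TS^{-1}e_*$, this gives $p_n=U_n-\omega^{-2}(e_*^TU_n)^+S^{-1}e_*+o_P(1)$.

Let $N$ be the standard normal limit of $e_*^TU_n/\omega$. By (7) below, its covariance with $W_0(t)$ is $\chi(t)=D_0(t)^TS^{-1}e_*/\omega$. Theorem 2 now yields

$$
\sqrt n\,\tilde\beta_{11}\xrightarrow{d}\omega\min(N,0),\qquad
\sqrt n\{\tilde G(t)-G(t)\}\xrightarrow{d}W^\circ(t)+\chi(t)\min(N,0),
$$

where $W^\circ=W_0-\chi N$ is Gaussian and independent of $N$.

The function $\chi(t)=-\omega^{-1}\int\pi_1q_1^TS^{-1}e_*I_t\,dG$ is analytic on $(1,\infty)$ and not identically zero. Apart from isolated thresholds, the limit therefore has nonzero mean $-\chi(t)/\sqrt{2\pi}$ and a nonzero third cumulant. A redundant tilt component has produced a bias of the same order as the standard error. By Theorem 3, the trimmed estimator with the same global tilt has the centered limit $W_0$.

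## 4 Summary

The limit theory of the DRM was developed for a common tilt in [4], [7], [11], [12], [16] and extended to variable tilts in [15]. We have shown that the variable-tilt theorem holds exactly under (I) and (T), described the estimator under (I) alone, and removed both conditions by trimming.

When (I) holds and (T) fails, Theorem 1 excludes the limit $N(0,\Sigma)$, but it does not exclude every other normal law. Our results concern fixed tilts and comparable sample sizes. They do not account for selecting tilts from the same data, nor do they cover the unbalanced regime of [14].

## A Appendix: Estimation and Asymptotic Results

The two-sample theory goes back to [12], its multi-sample form to [7], [11], and general semiparametric biased sampling is treated in [9]. The formulas for $\Sigma$ and $\sigma$ belong to this literature and to [15]. We use the convexity method of [10], which also gives sufficient conditions for normality in logistic regression. Bounds on the logistic likelihood ratio for arbitrary designs appear in [3]. The first inequality of Lemma 1 is a self-concordance argument in the spirit of [1].

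Projected Gaussian limits are classical when the parameter is constrained [5], [8]. Here the maximization is unconstrained, and the data create the constraint. Downweighting extreme covariates is an established device in logistic regression [2], and bounded tilts for heavy-tailed data are used in [6]. To our knowledge, the characterization in Theorem 1, the representation in Theorem 2, and the absence of integrability conditions in Theorem 3 are new.

### A.1 Estimation

Write $\mathbb P_nf=n^{-1}\sum_if(t_i,y_i)$ and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. We have $\mathrm E\,\mathbb P_nf=Pf$, and the law of large numbers and the central limit theorem apply sample by sample. For real $f,f'\in L^2(P)$,

$$
\operatorname{Cov}(\mathbb G_nf,\mathbb G_nf')=P(ff')-\sum_k\lambda_k^{-1}P(f1\{Y=k\})\,P(f'1\{Y=k\}), \tag{7}
$$

$$
\mathrm E\sup_t|\mathbb G_n(fI_t)|\le4(Pf^2)^{1/2}. \tag{8}
$$

To obtain (8), symmetrize, order the observations and apply Doob's $L^2$ inequality. The bounded VC class $\{\pi_kI_t:t\in\mathbb R\}$ is Donsker in each sample [13]. We also use

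$$
P(s\mid X)=0,\qquad P(ss^T\mid X)=V,\qquad e_k^Ts=1\{Y=k\}-\pi_k. \tag{9}
$$

The letter $c$ denotes a positive constant, independent of $n$, that may change between occurrences.

**Lemma 1.** *Let $\pi$ be a positive probability vector and $\eta$ a real vector. Let $\pi'$ be the probability vector proportional to $(\pi_ke^{\eta_k})$, and put $\bar\eta=\sum\pi_k\eta_k$ and $\delta=\log\sum\pi_ke^{\eta_k}-\bar\eta$. Then, for $k\neq l$,*

$$
\sum_j|\pi_j'-\pi_j-\pi_j(\eta_j-\bar\eta)|\le2\delta,\qquad
\pi_k\pi_l\min\{(\eta_k-\eta_l)^2,1\}\le6\delta .
$$

*Proof.* Let $\psi(u)=\log\sum\pi_je^{u\eta_j}$ and $\pi_j(u)=\pi_je^{u\eta_j-\psi(u)}$. The second derivative of $\pi_j(u)$ is $\pi_j(u)\{(\eta_j-\psi'(u))^2-\psi''(u)\}$. The absolute values of these derivatives sum to at most $2\psi''(u)$. Taylor's formula and $\delta=\int_0^1(1-u)\psi''(u)\,du$ give the first inequality.

With $x_j=\eta_j-\psi(1)$ we have

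$$
\delta=\sum_j\pi_j(e^{x_j}-1-x_j)\ge\tfrac13\sum_j\pi_j\min(x_j^2,1).
$$

The second inequality follows from $\min\{(x_k-x_l)^2,1\}\le2\min(x_k^2,1)+2\min(x_l^2,1)$. ∎

For $\theta=\theta_0+\tau/\sqrt n$, put $\eta_{il}=\tau^T\xi_{il}/\sqrt n$, and let $\delta_i(\tau)\ge0$ be the corresponding $\delta$. For any set $A$,

$$
l_A(\theta)-l_A(\theta_0)=-\sum_{t_i\in A}\log\sum_l\pi_{il}e^{\eta_{il}}=\sqrt n\,\tau^T\mathbb P_n(s1_A)-\sum_{t_i\in A}\delta_i(\tau). \tag{10}
$$

If $\theta$ maximizes $l_A$, the left side is nonnegative. Lemma 1 then gives

$$
\sum_{t_i\in A}\sum_k\Big|\pi_k(t_i;\theta)-\pi_{ik}-\frac{\pi_{ik}\,\tau^T(z_k-\bar z)(t_i)}{\sqrt n}\Big|\le2\sqrt n\,\tau^T\mathbb P_n(s1_A). \tag{11}
$$

This bound controls the linearization error without moment assumptions.

**Lemma 2.** *Let the model and the set $A$ depend on $n$, with $d$ fixed and $S_A$ finite and positive definite. Suppose that*

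$$
\kappa:=n^{-1/2}\sup_{x\in A}\max_{k,l}|S_A^{-1/2}(z_k-z_l)(x)|\to0 .
$$

*With probability tending to one, $l_A$ is strictly concave and has a maximizer $\check\theta$. Moreover,*

$$
\check a:=(nS_A)^{1/2}(\check\theta-\theta_0)=S_A^{-1/2}\mathbb G_n(s1_A)+o_P(1)=O_P(1),
$$

*$S_A^{-1/2}\check SS_A^{-1/2}\to\mathbf I_d$, and $\pi_k(\cdot\,;\check\theta)/\pi_k\to1$ uniformly on $A$, both in probability.*

*Proof.* Let $H=S_A^{-1/2}VS_A^{-1/2}1_A$. Then $PH=\mathbf I_d$ and $\operatorname{tr}H\le n\kappa^2$. The expected squared Frobenius norm of $\mathbb P_nH-\mathbf I_d$ is therefore at most $P(\operatorname{tr}H)^2/n\le d\kappa^2$.

For $\theta=\theta_0+(nS_A)^{-1/2}a$, the ratios $\pi_k(x;\theta)/\pi_k(x)$ lie between $e^{-\kappa|a|}$ and $e^{\kappa|a|}$ on $A$. By (2), minus the Hessian of $l_A$ in $a$ lies between $e^{-2\kappa|a|}\mathbb P_nH$ and $e^{2\kappa|a|}\mathbb P_nH$.

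The gradient at $a=0$ is $Y_n=S_A^{-1/2}\mathbb G_n(s1_A)$, with $\mathrm E|Y_n|^2\le d$. Hence $l_A(\theta)-l_A(\theta_0)=a^TY_n-|a|^2/2+o_P(1)$, uniformly on bounded sets. Concavity places the maximizer within $o_P(1)$ of $Y_n$. The ratio bounds give the remaining claims. ∎

For a fixed model and a sufficiently large fixed $M$, the set $A=\{\max_k|h_k|\le M\}$ has $S_A$ positive definite, so Lemma 2 applies. A strictly concave function with a maximizer tends to $-\infty$ at infinity. Since $l-l_A$ is concave and nonpositive, $\tilde\theta$ exists and is unique with probability tending to one.

**Lemma 3.** *Let $\Pi'$ be the orthogonal projection on a closed subspace of $\{f\in L^2(P):P(f\mid X)=0\}$ that contains every $e_k^Ts$. Put $\phi_t=\lambda_0^{-1}\pi_0I_t+\Pi'g_t$. Then $\mathbb G_n\phi_t$ has covariance (6), with $\Pi'$ in place of $\Pi$. Its variance is at least $4G(t)^2\{1-G(t)\}^2$.*

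*Proof.* Write $\phi_t=\lambda_0^{-1}1\{Y=0\}I_t-\Delta_t$, where $\Delta_t=g_t-\Pi'g_t$. The function $\Delta_t$ is orthogonal to every function of $X$ in $L^2(P)$ and, by (9), to every $1\{Y=k\}$. Also

$$
P(\lambda_0^{-1}1\{Y=0\}I_t\,\Delta_{t'})=P(g_t\Delta_{t'})=P(\Delta_t\Delta_{t'}).
$$

Thus (7) gives (6). It also gives $\operatorname{Cov}(\mathbb G_n\phi_t,\mathbb G_nI_t)=G(t)\{1-G(t)\}$. Since $\operatorname{Var}\mathbb G_nI_t\le1/4$, the Cauchy–Schwarz inequality gives the lower bound. ∎

Under (I), $\Pi g_t=D_0(t)^TS^{-1}s$. Together with $P(g_tg_{t'})=\lambda_0^{-1}\int(1-\pi_0)I_{t\wedge t'}\,dG$, this shows that (6) reduces to (3).

### A.2 Asymptotic Distribution of $\tilde\theta$

Write $\tau_n=\sqrt n(\tilde\theta-\theta_0)$ and $\ell_n(\tau)=l(\theta_0+\tau/\sqrt n)-l(\theta_0)$. Call a pair $(i,l)$ *heavy* if $|\xi_{il}|>\sqrt n$.

**Step 1: expansion of the likelihood under (I).** The central limit theorem, (7) and (9) give $U_n\xrightarrow{d}N(0,\Sigma)$.

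Let $\gamma(x,y)=\sum_l\pi_l|z_l-z_y|^2$ and $\gamma_i=\gamma(t_i,y_i)$. We have

$$
P\sum_l\pi_l(z_l-z_Y)(z_l-z_Y)^T=2S,
$$

so $\gamma$ is integrable and $\max_i\gamma_i/n=o_P(1)$. By dominated convergence,

$$
\epsilon_n=\frac1n\sum_{i,l}\pi_{il}|\xi_{il}|^2\min(1,|\xi_{il}|/\sqrt n)
$$

tends to zero in mean. In particular $R_n(0)\le\epsilon_n=o_P(1)$, so $0\in K_n$ with probability tending to one.

Write $\sum_l\pi_{il}e^{\eta_{il}}=1+a_i+\varrho_i$, where $\varrho_i$ is the contribution of the heavy pairs. Then $\sum_i\varrho_i=R_n(\tau)$. Let $\bar\eta_i=\sum_l\pi_{il}\eta_{il}=-\tau^Ts(t_i,y_i)/\sqrt n$. Uniformly for $|\tau|\le C$,

$$
\sum_i\Big|a_i-\bar\eta_i-\frac12\sum_l\pi_{il}\eta_{il}^2\Big|\le c\epsilon_n,\qquad
|a_i-\bar\eta_i|\le\frac{c\gamma_i}n,\qquad \bar\eta_i^2\le\frac{C^2\gamma_i}{n}.
$$

Here we used Taylor's formula for pairs that are not heavy, and $1+|\eta_{il}|+\eta_{il}^2\le c|\xi_{il}|^2/n$ for heavy pairs. It follows that $\max_i|a_i|=o_P(1)$ and

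$$
\sum_ia_i=-\tau^TSU_n+\|\tau\|^2+o_P(1),\qquad \sum_ia_i^2=\|\tau\|^2+o_P(1).
$$

Hence, uniformly on bounded sets,

$$
\ell_n(\tau)=Q_n(\tau)-\Psi_n(\tau)+o_P(1),\qquad Q_n(\tau)=\tfrac12\|U_n\|^2-\tfrac12\|\tau-U_n\|^2, \tag{12}
$$

where $\Psi_n=\sum_i\log\{1+\varrho_i/(1+a_i)\}$. When $\max_i|a_i|\le1/2$,

$$
\log(1+R_n/2)\le\Psi_n\le2R_n. \tag{13}
$$

**Step 2: proof of (4).** Since $\Psi_n\ge0$, the function $\ell_n$ is negative on a sufficiently large sphere with probability arbitrarily close to one. Concavity and $\ell_n(0)=0$ give $\tau_n=O_P(1)$. As $\ell_n(\tau_n)\ge0$, (12) and (13) then give $R_n(\tau_n)=O_P(1)$.

The projection satisfies

$$
\|\tau-p_n\|^2+\|p_n-U_n\|^2\le\|\tau-U_n\|^2,\qquad \tau\in K_n. \tag{14}
$$

Taking $\tau=0$ shows that $p_n=O_P(1)$.

Fix $\varepsilon\in(0,1)$. Hölder's inequality gives

$$
R_n((1-\varepsilon)\tau)\le R_n(0)^\varepsilon R_n(\tau)^{1-\varepsilon}.
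$$

Thus $R_n$ is $o_P(1)$ at both $(1-\varepsilon)p_n$ and $(1-\varepsilon)\tau_n$. From the first fact and $\ell_n(\tau_n)\ge\ell_n((1-\varepsilon)p_n)$ we obtain

$$
Q_n(\tau_n)\ge Q_n((1-\varepsilon)p_n)-o_P(1).
$$

From the second, $(1-\varepsilon)\tau_n\in K_n$ with probability tending to one. By (14),

$$
\tfrac12\|(1-\varepsilon)\tau_n-p_n\|^2\le Q_n(p_n)-Q_n((1-\varepsilon)\tau_n)\le c\varepsilon(\|U_n\|+\|\tau_n\|)^2+o_P(1),
$$

with $c$ independent of $\varepsilon$. Letting $\varepsilon\downarrow0$ proves (4).

**Step 3: (a) implies (b).** On the set where $j\le\log(1/v_k)<j+1$, the inequality $|q_k|>u$ implies $\zeta>u/(j+1)$. Hence, for every model,

$$
u^2\int v_k^{1/2}1\{|q_k|>u\}\,dF\le\sum_{j\ge1}e^{-j/2}(j+1)^2\,b\Big(\frac u{j+1}\Big). \tag{15}
$$

Under (T) the function $b$ is bounded, and the right side tends to zero as $u\to\infty$. We claim that for every $C>0$,

$$
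\bar R_n(C):=\sum_{(i,l)\text{ heavy}}\pi_{il}e^{C|\xi_{il}|/\sqrt n}=o_P(1). \tag{16}
$$

By (T), with probability tending to one all observations satisfy $\zeta\le\sqrt n/(4C)$. Consider such a point $x$ and a pair $y,l$ with $|z_l-z_y|>\sqrt n$. Choose $k\in\{y,l\}\setminus\{0\}$ with the largest $|q_k|$. Then $|z_l-z_y|\le2|q_k|$ and $\pi_y\pi_l\le v_k$, so

$$
\pi_y\pi_le^{C|z_l-z_y|/\sqrt n}\le v_k^{1/2}1\{|q_k|>\sqrt n/2\}.
$$

The expected contribution of these points to $\bar R_n(C)$ is at most $cn\sum_k\int v_k^{1/2}1\{|q_k|>\sqrt n/2\}\,dF$. This tends to zero by (15), which proves (16).

Thus $K_n$ contains any fixed ball with probability tending to one. So $p_n=U_n$ with probability tending to one, and (b) follows from (4).

**Step 4: observations that obstruct an open set.** This step uses neither (I) nor (T). Say that $\xi=z_l(x)-z_y(x)$ has *type* $\varsigma\in\{-1,1\}^r$ if $\varsigma_j\xi_j\ge0$ in every slope coordinate. Define the open set

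$$
O(\varsigma,L,C)=\{\tau:|\tau|<C,\ \varsigma_j\tau_j>2L\text{ in every slope coordinate}\}.
$$

A law whose slope marginal has full support gives this set positive mass when $C$ is large. The intercept part of $\xi$ has norm at most $\sqrt2$. Hence there is $M_0=M_0(L,C)$ such that

$$
\tau^T\xi\ge L|\xi|\quad\text{if }\tau\in O(\varsigma,L,C),\ \xi\text{ has type }\varsigma,\text{ and }|\xi|\ge M_0. \tag{17}
$$

Suppose $\zeta(x)>\sqrt n$, with the maximum defining $\zeta$ attained at $k$. Let $y$ maximize $\pi_y(x)$. If $y\ne k$, take $l=k$. If $y=k$, let $l$ maximize $\pi_l(x)$ among $l\ne k$. In both cases $\pi_l\ge v_k/m$ and $|\xi|\ge|q_k|$. With $c_0=1+\log m$, we obtain

$$
\pi_y\ge\frac1{m+1},\qquad|\xi|>\sqrt n,\qquad\log\frac1{\pi_l}\le\frac{c_0|\xi|}{\sqrt n}.
$$

There are finitely many triples $(y,l,\varsigma)$. Every subsequence therefore has a further subsequence with the following property. One fixed triple is obtained at every point of a set $E_n\subset\{\zeta>\sqrt n\}$, and the number $N_n$ of observations from sample $y$ in $E_n$ is binomial with mean

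$$
\mu_n\ge c_1b(\sqrt n),\qquad c_1=2^{-r}(m+1)^{-3}. \tag{18}
$$

For $L>c_0$ and large $n$, (17) shows that each of these observations has a heavy pair with

$$
\log(\pi_{il}e^{\eta_{il}})\ge L-c_0\qquad\text{for all }\tau\in O(\varsigma,L,C). \tag{19}
$$

**Step 5: (b) implies (a).** Under (I) and (b), $p_n$ and $U_n$ have the same limit law. On the event $0\in K_n$, (14) gives

$$
e^{-\|p_n\|^2}-e^{-\|U_n\|^2}\ge e^{-\|U_n\|^2}\|p_n-U_n\|^2 .
$$

The mean of the left side over this event tends to zero, so $p_n-U_n=o_P(1)$.

Suppose (T) fails. Since $b(\sqrt n)\ge(n/u^2)b(u)$ for $\sqrt n\le u$, there is a subsequence along which $b(\sqrt n)$ stays away from zero. Pass to the further subsequence of Step 4, so that $\mu_n$ also stays away from zero. Choose $C$ and an open ball $O'$ of positive $N(0,\Sigma)$ probability whose closure lies in $O=O(\varsigma,c_0+1,C)$.

If $N_n\ge1$, then $K_n\cap O=\emptyset$ by (19). On the event $\{N_n\ge1,\ U_n\in O'\}$, the distance from $p_n$ to $U_n$ is therefore bounded below. It remains to show that the probability of this event does not tend to zero.

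Let $X_{y1}$ be the first observation of sample $y$. Conditioning on $X_{y1}\in E_n$ affects one summand of $U_n$. Since $F(E_n)\to0$,

$$
\mathrm E\big(|s(X_{y1},y)|^2/n\mid X_{y1}\in E_n\big)\le P(|s|^21_{E_n})/\mu_n\to0 .
$$

So the conditional law of $U_n$ still tends to $N(0,\Sigma)$. By exchangeability within sample $y$, $\mathrm E(N_n1\{U_n\in O'\})\ge c\mu_n$ for large $n$. The Cauchy–Schwarz inequality gives

$$
\Pr(N_n\ge1,\ U_n\in O')\ge\frac{c^2\mu_n^2}{\mathrm EN_n^2}\ge\frac{c^2\mu_n}{1+\mu_n}.
$$

This contradicts $p_n-U_n=o_P(1)$.

**Step 6: proof of Theorem 1(i).** Suppose (I) fails. We find a subsequence, a type $\varsigma$ and a constant $L$ such that, for every $C$,

$$
\Pr\big\{\ell_n<0\text{ on }O(\varsigma,L,C)\big\}\to1. \tag{20}
$$

Since $\ell_n(\tau_n)\ge0$, the portmanteau theorem then gives the claim.

Put $b_n=b(\sqrt n)$, $b_n^*=\sup_{u\le\sqrt n}b(u)$, and

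$$
J_n=\sum_{k\ge1}\int v_k\min(|q_k|^2,n)\,dF .
$$

Then $J_n\to\infty$. Apply (10) to the observations with $\zeta\le\sqrt n$, and use $\sum_l\pi_{il}e^{\eta_{il}}\ge\pi_{iy_i}$ for the others. This gives

$$
\ell_n(\tau)\le\tau^TZ_n-\sum_{\zeta(t_i)\le\sqrt n}\delta_i(\tau)+\Gamma_n, \tag{21}
$$

where

$$
Z_n=\mathbb G_n(s1\{\zeta\le\sqrt n\}),\qquad \Gamma_n=\sum_{\zeta(t_i)>\sqrt n}\log(1/\pi_{iy_i}).
$$

We have $\mathrm E\Gamma_n\le b_n\log(m+1)$ and, since $p\log^2p\le1$ on $(0,1]$, $\operatorname{Var}\Gamma_n\le(m+1)b_n$. On $\{\zeta\le\sqrt n\}$,

$$
v_k|q_k|^2\le nv_k\log^2(1/v_k)\le cnv_k^{1/2}.
$$

So (15) yields $\mathrm E|Z_n|^2\le J_n+cb_n^*$.

*Case 1: $b_n^*/J_n\to0$ along a subsequence.* Then $|Z_n|+\Gamma_n=o_P(J_n)$. For $k\ne l$ and a type $\varsigma$, consider

$$
f_n=\pi_k\pi_l\min(|z_l-z_k|^2/n,1)\,1\{\zeta\le\sqrt n,\ z_l-z_k\text{ has type }\varsigma\}.
$$

The sum of $nPf_n$ over all $(k,l,\varsigma)$ is at least $J_n-b_n$. Along a further subsequence, one fixed triple therefore has $nPf_n\ge cJ_n$. As $0\le f_n\le1$, Chebyshev's inequality gives $\sum_if_n(t_i)\ge cJ_n/2$ with probability tending to one.

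By Lemma 1 and (17), the sum of the $\delta_i$ in (21) is at least $\{\sum_if_n(t_i)-M_0^2\}/6$ throughout $O(\varsigma,1,C)$. This proves (20) with $L=1$.

*Case 2: $b_n^*\ge cJ_n$ for all large $n$.* Then $b$ is unbounded. For large $u_0$, choose $u\le u_0$ with $b(u)\ge\frac34\sup_{[0,u_0]}b$, and take the largest admissible $n\le u^2$. As $u_0\to\infty$ we have $u\to\infty$ and $n/u^2\to1$. This produces a subsequence with $b_n\ge b_n^*/2\to\infty$. Pass to the further subsequence of Step 4.

Now $Z_n=o_P(b_n)$. With probability tending to one, $\Gamma_n\le\{1+\log(m+1)\}b_n$ and, by (18), $N_n\ge c_1b_n/2$. By (19), each of these $N_n$ observations contributes at most $-(L-c_0)$ to $\ell_n$. Bounding all other observations as in (21), we obtain on $O(\varsigma,L,C)$

$$
\ell_n\le o_P(b_n)+\{1+\log(m+1)-c_1(L-c_0)/2\}\,b_n .
$$

A large $L$, depending only on $m$ and $r$, gives (20). ∎

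### A.3 Asymptotic Behavior of $\tilde G$

Throughout this section (I) is assumed.

**Proof of (5), and (a) implies (c).** With $A=\mathbb R$, the right side of (11) is $2\tau_n^TSU_n=O_P(1)$. Since $|\pi_k(z_k-\bar z)|^2\le\operatorname{tr}V$, inequality (8) applies to each coordinate of $\pi_k(z_k-\bar z)$. Hence, uniformly in $t$,

$$
\sqrt n\{\tilde G_k(t)-G_k(t)\}=\lambda_k^{-1}\mathbb G_n(\pi_kI_t)+D_k(t)^T\tau_n+o_P(1). \tag{22}
$$

Together with (4), this proves (5) and completes Theorem 2.

Each process $\mathbb G_n\phi_{k,t}$ is the sum of a Donsker term and a bounded deterministic function of $t$ multiplied by $U_n$. These processes therefore converge jointly to $(W_k)$. Under (T), $p_n=U_n$ with probability tending to one, so (c) follows.

**(c) implies (b).** For $f=(f_0,\dots,f_m)\in L^2(F)^{m+1}$, define

$$
T_n(f,\tau)=\mathbb G_n\Big(\sum_k\pi_kf_k\Big)+\tau^T\sum_k\int f_k\pi_k(z_k-\bar z)\,dF .
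$$

By (22) and (c), $T_n(f,\tau_n)$ and $T_n(f,U_n)$ have the same limit law when every $f_k$ is a finite linear combination of the $I_t$. Such $f$ are dense.

Write $|f|_F^2=\sum_k\int f_k^2\,dF$. The first term of $T_n$ is centered with variance at most $|f|_F^2$. The second is at most $|\tau|(\operatorname{tr}S)^{1/2}|f|_F$ in absolute value. Since $T_n$ is linear in $f$, and $\tau_n$ and $U_n$ are tight, equality of the limit laws extends to every $f$.

Take $f_k=a^T(z_k-\bar z)1_A$, where $A=\{\max_k|h_k|\le M\}$ and $S_A$ is invertible. Then $\sum_k\pi_kf_k=0$ and $T_n(f,\tau)=a^TS_A\tau$. The Cramér–Wold device gives (b). This completes Theorem 1(ii).

**Proof of Theorem 1(iii).** On $A=\{\max_k|h_k|\le M\}$, the fitted probabilities converge uniformly to the true ones. By (8), the parts over $A$ of all plug-in integrals converge, uniformly in $t$.

Let $\tilde V$ denote $V$ evaluated at $\tilde\theta$. When $|\tau_n|\le C$ and $\max_i|a_i|\le1/2$, we have $\pi_l(t_i;\tilde\theta)\le2\pi_{il}e^{\eta_{il}}$. Also $\operatorname{tr}\tilde V(t_i)\le\sum_l\pi_l(t_i;\tilde\theta)|\xi_{il}|^2$. Using $u^2\le2e^u$, $u\ge0$, for the heavy pairs, we get

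$$
\mathbb P_n(1_{A^c}\operatorname{tr}\tilde V)\le2e^C\,\mathbb P_n(\gamma1_{A^c})+4\bar R_n(C+1).
$$

By (16) and the integrability of $\gamma$, this is negligible as $n\to\infty$ and then $M\to\infty$.

The integrand in the estimate of $D_0(t)$, taken with respect to $\mathbb P_n$, has norm at most $\lambda_0^{-1}(\operatorname{tr}\tilde V)^{1/2}$. The other integrands in (3) are bounded. Their parts over $A^c$ are therefore negligible as well. ∎

### A.4 Asymptotic Behavior of $\check G$

Consider any sequence of models for which the smallest eigenvalue of $S_A$, with $A=A_n$, stays away from zero. A fixed model is such a sequence for large $n$, because $S_{A_n}$ increases. Then $\kappa=O(M_n/\sqrt n)\to0$, and Lemma 2 applies.

Let

$$
f=\lambda_0^{-1}\pi_0S_A^{-1/2}(z_0-\bar z)1_A=\lambda_0^{-1}\sum_l\pi_0\pi_lS_A^{-1/2}(z_0-z_l)1_A .
$$

The norms of the terms on the right sum to at most $\lambda_0^{-1}(\operatorname{tr}H)^{1/2}$, with $H$ as in Lemma 2. Thus $P|f|^2\le d/\lambda_0^2$, and $P(fI_t)=S_A^{-1/2}D_A(t)$ is uniformly bounded.

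The right side of (11) equals $2\check a^TY_n=O_P(1)$. By (8), (11) and Lemma 2, uniformly in $t$,

$$
\sqrt n\{\check G(t)-G(t)\}=\mathbb G_n\phi_t^{(n)}+o_P(1),\qquad
\phi_t^{(n)}=\lambda_0^{-1}\pi_0I_t+g_t1_{A^c}+\Pi_ng_t . \tag{23}
$$

Here $\Pi_n$ is the projection on $\{a^Ts1_A:a\in\mathbb R^d\}$, so that $\Pi_ng_t=D_A(t)^TS_A^{-1}s1_A$.

**Proof of Theorem 3(ii) and (iii).** Apply Lemma 3 to the space of functions $a^Ts1_A+\psi1_{A^c}$, where $\psi\in L^2(P)$ and $P(\psi\mid X)=0$. It gives

$$
\operatorname{Var}\mathbb G_n\phi_t^{(n)}=\sigma_A(t)\ge4G(t)^2\{1-G(t)\}^2 .
$$

Since $|\phi_t^{(n)}|\le c(1+\kappa\sqrt n)=o(\sqrt n)$, Lindeberg's theorem applies whenever $G(t)$ stays away from 0 and 1.

Replacing $\pi$ by $\pi(\cdot\,;\check\theta)$ multiplies each term of $f$ by $1+o_P(1)$, uniformly in $x$. By (8), the plug-in estimate $\check D$ of $D_A$ therefore satisfies

$$
\sup_t\big|S_A^{-1/2}\{\check D(t)-D_A(t)\}\big|=o_P(1).
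$$

The other integrands in $\sigma_A$ are bounded. With Lemma 2 we obtain $\sup_t|\check\sigma(t)-\sigma_A(t)|=o_P(1)$. This proves the first limit in (ii).

For the second, the matrix $O_n=(BS_A^{-1}B^T)^{-1/2}BS_A^{-1/2}$ has orthonormal rows. By (7) and (9),

$$
\operatorname{Var}Y_n=\mathbf I_d-\sum_k\lambda_k^{-1}S_A^{1/2}e_ke_k^TS_A^{1/2}.
$$

Since $Be_k=0$, it follows that $\operatorname{Var}(O_nY_n)=\mathbf I_\nu$. The centered summands of $O_nY_n$ have norm at most $2\kappa$, so $O_nY_n\xrightarrow{d}N(0,\mathbf I_\nu)$. By Lemma 2, the quadratic statistic equals $|O_nY_n|^2+o_P(1)$.

Both arguments hold along every sequence of models and thresholds allowed in (iii). This gives the stated uniformity.

**Proof of Theorem 3(i).** Fix the model. We first show that $\Pi_ng\to\Pi g$ in $L^2(P)$ for every $g\in L^2(P)$.

Write $\Pi_ng=a_n^Ts1_{A_n}$. Since $a_n^TS_{A_n}a_n\le Pg^2$, the vectors $a_n$ are bounded. Take a subsequence with $a_n\to a$. Then $\Pi_ng\to a^Ts$ pointwise, and $a^Ts\in\mathcal T$ by Fatou's lemma. The sequence is bounded in $L^2(P)$, so the convergence also holds weakly.

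For $\psi\in\mathcal T$, the function $g-\Pi_ng$ is orthogonal to $\psi1_{A_n}$, which converges to $\psi$ in norm. Hence $g-a^Ts$ is orthogonal to $\mathcal T$, that is, $a^Ts=\Pi g$. Finally,

$$
P(\Pi_ng)^2=P(g\,\Pi_ng)\to P(g\,\Pi g)=P(\Pi g)^2,
$$

so the convergence holds in norm. Every subsequence has such a further subsequence, which proves the claim.

The family $\{g_t\}$ is totally bounded, because $P(g_t-g_{t'})^2\le\lambda_0^{-2}|F(t)-F(t')|$. Projections are contractions, so $\sup_tP(\Pi_ng_t-\Pi g_t)^2\to0$. For each $n$ these differences lie in a space of dimension at most $2d$. Expanding them in an orthonormal basis and using (7) gives

$$
\sup_t|\mathbb G_n(\Pi_ng_t-\Pi g_t)|=o_P(1).
$$

Also $\sup_t|\mathbb G_n(g_t1_{A_n^c})|=o_P(1)$ by (8). Thus (23) becomes

$$
\sqrt n\{\check G(t)-G(t)\}=\mathbb G_n(\lambda_0^{-1}\pi_0I_t+\Pi g_t)+o_P(1),
$$

uniformly in $t$. The right side is a Donsker term plus a term indexed by a bounded subset of a finite-dimensional space. It converges weakly, and Lemma 3 gives its covariance (6).

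Under (I), the function inside $\mathbb G_n$ is $\phi_{0,t}$. Moreover $S_{A_n}\to S$ and $s1_{A_n}\to s$ in $L^2(P)$, so Lemma 2 gives $\sqrt n(\check\theta-\theta_0)=U_n+o_P(1)$. Under (I) and (T), comparison with (5) gives the last assertion. ∎

## References

[1] F. Bach, *Self-concordant analysis for logistic regression*, Electronic Journal of Statistics, 4 (2010), pp. 384–414.

[2] R. J. Carroll and S. Pederson, *On robustness in the logistic regression model*, Journal of the Royal Statistical Society, Series B, 55 (1993), pp. 693–706.

[3] H. Chardon, R. Pathak, and N. Zhivotovskiy, *Beyond modern asymptotics for log-likelihood ratios in logistic regression*, arXiv:2608.02507 (2026).

[4] J. Chen and Y. Liu, *Quantile and quantile-function estimations under density ratio model*, The Annals of Statistics, 41 (2013), pp. 1669–1692.

[5] H. Chernoff, *On the distribution of the likelihood ratio*, The Annals of Mathematical Statistics, 25 (1954), pp. 573–578.

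[6] W. Fithian and S. Wager, *Semiparametric exponential families for heavy-tailed data*, Biometrika, 102 (2015), pp. 486–493.

[7] K. Fokianos, B. Kedem, J. Qin, and D. A. Short, *A semiparametric approach to the one-way layout*, Technometrics, 43 (2001), pp. 56–65.

[8] C. J. Geyer, *On the asymptotics of constrained M-estimation*, The Annals of Statistics, 22 (1994), pp. 1993–2010.

[9] P. B. Gilbert, *Large sample theory of maximum likelihood estimates in semiparametric biased sampling models*, The Annals of Statistics, 28 (2000), pp. 151–194.

[10] N. L. Hjort and D. Pollard, *Asymptotics for minimisers of convex processes*, arXiv:1107.3806 (2011).

[11] G. Lu, *Asymptotic Theory for Multiple-Sample Semiparametric Density Ratio Models and its Application to Mortality Forecasting*, Ph.D. Dissertation, University of Maryland, College Park, 2007.

[12] J. Qin and B. Zhang, *A goodness-of-fit test for logistic regression models based on case-control data*, Biometrika, 84 (1997), pp. 609–618.

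[13] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

[14] A. G. Zhang and J. Chen, *Optimal estimation under a semiparametric density ratio model*, arXiv:2309.09103 (2023).

[15] X. Zhang, S. Pyne, and B. Kedem, *Estimation of residential radon concentration in Pennsylvania counties by data fusion*, arXiv:1912.08149 (2019).

[16] W. Zhuang, W. Yang, and J. Chen, *Bootstrap consistency for empirical likelihood in density ratio models*, arXiv:2510.20541 (2025).
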